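# Neural Network Robustness Certification in Time Nearly Linear in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The CROWN theorem of Zhang, Weng, Chen, Hsieh and Daniel encloses each output of a network with general activations between two affine functions on an $\ell_p$ ball. For $m$ layers of $n$ neurons it takes $O(m^2n^3)$ operations, because every hidden neuron needs its own backward pass. Its tighter successors keep this quadratic dependence on depth. We remove it and optimize the relaxation at the same time. For every fixed $p\in[1,\infty]$ and $\delta>0$, we give a randomized algorithm that computes affine output bounds in $mn^3\,\mathrm{polylog}(mn)$ operations, with no assumption on the weights. With high probability, every interval it computes is valid and is within relative error $\delta$ of the interval given by the *optimal* single-neuron convex relaxation built on its earlier intervals. It therefore certifies whatever CROWN, α-CROWN or the layer-by-layer linear program certifies when those methods pad their intervals by $\delta$. The padding cannot be dropped: under the Orthogonal Vectors hypothesis, any sound verifier that certifies everything unpadded CROWN certifies needs time essentially quadratic in depth.

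## 1 Introduction

A robustness certificate shows that a classifier keeps its prediction throughout a neighborhood of an input. Exact certification of ReLU networks is NP-hard [2], so scalable verifiers replace each activation by a convex relaxation. The main theorem of Zhang et al. [1, Theorem 3.2] does this for general activations. It bounds each activation by two lines and substitutes these lines backwards through the network.

The lines for a neuron can be chosen only once an interval containing its input is known. That interval comes from another application of the same theorem. A network with $m$ layers of $n$ neurons therefore needs about $mn$ backward passes, at a total cost of $O(m^2n^3)$. Later work has tightened the bounds by optimizing the lines, which takes more passes, or has saved time by shortening the passes, which loses precision.

We show that nearly optimal intervals can be found without these passes. Our contributions are the following.

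- We give an algorithm, Path-CROWN, that computes all intermediate intervals and explicit affine output bounds in $mn^3\,\mathrm{polylog}(mn)$ operations at any fixed accuracy $\delta$. It applies to general activations and every $\ell_p$ ball.
- Its accuracy is measured against the convex hull of each activation, which is at least as tight as any choice of lines in [1]. Its running time involves no weight norms, Lipschitz constants or condition numbers.
- We prove a conditional lower bound showing that some loss in the intermediate intervals is necessary for a running time that is truly subquadratic in depth.

The improvement is asymptotic. The exponent of the logarithm is a large polynomial in $1/\delta$, and we report no experiments. The bounds may be wrong with a probability chosen by the user.

## 2 Background and Related Work

Fast-Lin [3] and the dual network of Wong and Kolter [4] bound a ReLU by two parallel lines. CROWN [1] and DeepPoly [5] allow different slopes, and both cost $O(m^2n^3)$ [1, 6]. Lyu et al. [7] show that CROWN is optimal once one pair of lines is fixed for each neuron. FROWN [7] and α-CROWN [8] optimize the lines by gradient steps, and Kern et al. [9] extend such optimization to a wide range of activations. All these methods are limited by the relaxation that uses the convex hull of each activation and solves two convex programs per neuron [10]. We call it the layer-by-layer LP. Multi-neuron and semidefinite relaxations [11, 12] can be tighter still, and we make no claim to match them.

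Several methods run in time linear in depth. They include interval propagation [13], forward propagation of linear bounds [14], and bounded back-substitution with block summaries [15]. We know of no approximation guarantee for them relative to the LP. The closest earlier result is that of Wong, Schmidt, Metzen and Kolter [16], who estimate the bounds of [4] in linear time with Cauchy random projections. Their estimator needs the backward pass to be a linear map, as it is for parallel lines. In that case the relaxed set for an $\ell_\infty$ ball is a zonotope, and $\ell_1$ sparsification [17] also applies. With different slopes the backward pass is nonlinear, and with convex hulls it becomes an optimization problem. Table 1 compares the methods.

**Table 1.** Cost of bounding every neuron at fixed accuracy. $\tilde O$ hides polylogarithmic factors.

| Method | Operations | Quality of each interval |
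|---|---|---|
| Interval propagation [13] | $O(mn^2)$ | ignores dependence between neurons |
| Forward or truncated propagation [14, 15] | $O(mn^3)$ | no known guarantee against the LP |
| Random projections [16] | $\tilde O(mn^2)$ | estimates the parallel-line bound |
| CROWN, DeepPoly [1, 5] | $O(m^2n^3)$ | optimal for fixed lines |
| FROWN, α-CROWN [7, 8] | $O(m^2n^3)$ per round of gradient steps | locally optimized lines |
| Layer-by-layer LP [10] | $2mn$ programs of size up to $mn^2$ | optimal for convex hulls |
| **Path-CROWN** | $\tilde O(mn^3)$ | within $\delta$ of optimal for convex hulls |

Our proof uses several known tools: multiplicative weights [18], local simulation of an iterative algorithm [19], Cauchy sketches of vectors and tensors [20, 21], and the reductions between approximate counting and sampling [22, 23]. There are two new steps. The first shows that the value of a padded relaxation depends, up to small error, only on short chains of interactions between neurons, although one interaction may span any number of layers. The second samples these chains without traversing the layers.

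## 3 Path-CROWN: certification in time nearly linear in depth

**Overview of our results.** Section 3.1 states the main theorem and compares its bounds with those of earlier methods. Section 3.2 treats the usual activations. Section 3.3 gives the lower bound. The proofs are in the appendices.

### 3.1 General framework

**Notations.** The network is
$$z^{(0)}=x,\qquad y^{(k)}=W^{(k)}z^{(k-1)}+b^{(k)},\qquad z^{(k)}=\sigma(y^{(k)}),\qquad f(x)=y^{(m)}.$$
Every layer, including the input, has at most $n$ coordinates. The activation $\sigma$ is continuous and acts coordinatewise. For a neuron $t$, we write $y_t$ and $z_t$ for its input and output. For a compact interval $I=[l,u]$, let
$$\mathcal H(I)=\operatorname{conv}\{(y,\sigma(y)):y\in I\},\qquad I^{\delta}=[\,l-\delta(u-l),\ u+\delta(u-l)\,].$$

As in [1], we count operations on real numbers. One operation is an arithmetic step, a comparison, an elementary function, a uniform random draw, an evaluation of $\sigma$, or the computation of a maximizer of a linear function on $\mathcal H(I)$. The last operation amounts to finding the best intercept for a bounding line of given slope.

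**Input perturbation and pre-activation bounds.** The input ranges over $\mathbb B_p(x_0,\epsilon)=\{x:\|x-x_0\|_p\le\epsilon\}$, and $1/p+1/q=1$. A verifier assigns an interval $I_t$ to every hidden or output neuron $t$.

**Definition 3.1 (Relaxed ranges and tight intervals).** The *relaxed range* $I_t^*$ is the set of values that $y_t$ takes when $x\in\mathbb B_p(x_0,\epsilon)$, the affine equations of the network hold, and the equation $z_s=\sigma(y_s)$ is replaced by $(y_s,z_s)\in\mathcal H(I_s)$ for every neuron $s$ in an earlier layer. The family $(I_t)$ is *$\delta$-tight* if
$$I_t^*\subseteq I_t\subseteq (I_t^*)^\delta\qquad\text{for every }t.$$

By induction on the layers, a $\delta$-tight family contains the true pre-activations of every input in the ball. The $0$-tight family is the one computed by the layer-by-layer LP.

**Theorem 3.2 (Explicit output bounds in time nearly linear in depth).** *Fix $p\in[1,\infty]$. There is a randomized algorithm that, given a network, a ball $\mathbb B_p(x_0,\epsilon)$ and $\delta,\alpha\in(0,1/2]$, performs at most*
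$$mn^3\,\Lambda^{\mathrm{poly}(1/\delta)}\ \text{ operations},\qquad \Lambda=2+\ln(mn/\alpha).$$
*With probability at least $1-\alpha$, it returns a $\delta$-tight family of intervals and affine functions $f_j^L,f_j^U$ such that*
$$l_j\le f_j^L(x)\le f_j(x)\le f_j^U(x)\le u_j\qquad\text{for all }x\in\mathbb B_p(x_0,\epsilon),$$
*where $[l_j,u_j]$ is the interval of output $j$. The polynomial depends only on $p$.*

For fixed $\delta$, each of the $2mn$ convex programs is thus evaluated in $\tilde O(n^2)$ operations. For a deep network, this is less than one evaluation of the network.

The idea is as follows. We pad each interval slightly, so that its relaxation contains a thin strip around a line. These lines define a linear network, and we use the deviations from them as variables. The strips leave room to repair violated constraints, and the repair dies out after $\mathrm{poly}(1/\delta)$ interactions. As a result, $\mathrm{poly}(1/\delta)$ rounds of multiplicative weights approximate the optimum, and they can be simulated by sampling short paths of neurons. The weights needed for sampling are estimated by random *linear* networks, whose layers can be multiplied together in advance. Appendix A gives the proof.

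**Global bounds.** Call a verifier a *single-neuron method* if each interval it computes contains the relaxed range defined by its own earlier intervals. Interval propagation, Fast-Lin, CROWN with any valid lines, α-CROWN and the layer-by-layer LP are examples. The *$\delta$-padded* version of such a method replaces each computed interval $I$ by $I^\delta$ before continuing.

**Corollary 3.3 (Comparison with all single-neuron methods).** *When the algorithm of Theorem 3.2 succeeds, each of its intervals is contained in the corresponding interval of every $\delta$-padded single-neuron method run on $\mathbb B_p(x_0,\epsilon')$, for any $\epsilon'\ge\epsilon$.*

The effect of padding can accumulate over the layers, so the corollary does not compare our output with that of an unpadded method. Section 3.3 shows that such a comparison is conditionally impossible at this running time.

**Certified lower bound of minimum distortion.** Take as outputs the margins between the predicted class and the other classes, and accept a radius if all lower endpoints are positive. Run bisection on $\epsilon$, dividing $\alpha$ among the tests. With probability at least $1-\alpha$ the resulting radius is valid. By Corollary 3.3, up to the bisection tolerance it is at least every radius in the search range that a $\delta$-padded single-neuron method certifies.

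**Time complexity.** For fixed $\delta$ and inverse-polynomial $\alpha$, Theorem 3.2 saves a factor $m/\mathrm{polylog}(mn)$ over [1]. A saving remains with fast matrix multiplication. If square matrices are multiplied in $O(n^\omega)$ operations, with $2<\omega\le3$, then CROWN costs $O(m^2n^\omega)$, while Path-CROWN costs
$$\tilde O\big(mn^\omega\min(m,n)^{3-\omega}\big)$$
(Appendix A.6). Up to logarithms, this is smaller by a factor of at least $m^{\omega-2}$.

### 3.2 Case studies: ReLU, tanh, sigmoid and arctan

The algorithm accesses the activation only by evaluating it and maximizing linear functions over $\mathcal H([l,u])$.

**Bounding ReLU.** The hull is a segment or a triangle. It suffices to test $l$, $u$, and $0$ if $0\in[l,u]$.

**Bounding tanh, sigmoid and arctan.** A maximizer is an endpoint or a point where $\sigma'(y)$ equals a given slope $s$. For the three activations, this equation reads
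$$\tanh y=\pm\sqrt{1-s},\qquad \sigma(y)=\tfrac12\big(1\pm\sqrt{1-4s}\big),\qquad y=\pm\sqrt{1/s-1},$$
respectively. At most four points need testing.

**Other activations.** Monotonicity and smoothness are not needed, and different neurons may have different activations. If the exact hull is inconvenient, Theorem 3.2 holds with $\mathcal H(I)$ replaced by any compact convex subset of $I\times\mathbb R$ that contains the graph and is a point when $I$ is. The region between the two lines of [1, Definition 3.1] is one such choice.

### 3.3 The padding is necessary

The Orthogonal Vectors problem asks whether two lists of $r$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The Orthogonal Vectors hypothesis says that no randomized algorithm solves it in time $O(r^{2-c}\,\mathrm{poly}(d))$ for any $c>0$. It follows from the randomized Strong Exponential Time Hypothesis [24]. We assume it in the machine model of the verifier.

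**Theorem 3.4 (Matching unpadded CROWN takes quadratic time).** *Consider a verifier for ReLU networks $f:[0,1]\to\mathbb R$ that, with probability at least $2/3$, accepts whenever CROWN with the adaptive lines of [1] proves $f\le0$, and rejects whenever $\max f\ge1/4$. Under the Orthogonal Vectors hypothesis, it cannot run in time $O(m^{2-c}\,\mathrm{poly}(n))$ for any $c>0$.*

The theorem applies to every sound verifier, whether or not it uses relaxations or intermediate intervals.

## 4 Conclusion

With any fixed relative padding of the intervals, affine bounds as tight as the optimal single-neuron relaxation can be computed in time nearly linear in depth. Without padding, even matching CROWN conditionally requires quadratic time. It remains open whether the dependence on $1/\delta$ can be made polynomial, and whether the algorithm can be made deterministic.

## References

[1] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS 2018.

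[2] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.

[3] T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML 2018.

[4] E. Wong, J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML 2018.

[5] G. Singh, T. Gehr, M. Püschel, M. Vechev. An abstract domain for certifying neural networks. POPL 2019.

[6] C. Müller, F. Serre, G. Singh, M. Püschel, M. Vechev. Scaling polyhedral neural network verification on GPUs. arXiv:2007.10868.

[7] Z. Lyu, C.-Y. Ko, Z. Kong, N. Wong, D. Lin, L. Daniel. Fastened CROWN: Tightened neural network robustness certificates. AAAI 2020.

[8] K. Xu et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. ICLR 2021.

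[9] P. Kern, L. Antal, E. Ábrahám, C. Sinz. Shifting-based optimizable linear relaxations for general activation functions. arXiv:2606.20292.

[10] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.

[11] G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS 2019.

[12] H.-M. Chiu, H. Li, H. Zhang, R. Y. Zhang. Affine-image propagation for tight and scalable neural network verification. arXiv:2611.26978.

[13] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715.

[14] K. Xu et al. Automatic perturbation analysis for scalable certified robustness and beyond. NeurIPS 2020.

[15] Y. Zhong et al. Scalable and modular robustness analysis of deep neural networks. arXiv:2108.11651.

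[16] E. Wong, F. Schmidt, J. H. Metzen, J. Z. Kolter. Scaling provable adversarial defenses. NeurIPS 2018.

[17] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.

[18] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8, 2012.

[19] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. Theoretical Computer Science 381, 2007.

[20] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. Journal of the ACM 53, 2006.

[21] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. SODA 2008.

[22] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science 43, 1986.

[23] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation 82, 1989.

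[24] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 2005.

[25] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML 2013.

## Appendix A. Proof of Theorem 3.2

Absorb $x_0$ and $\epsilon$ into the first layer, so that the input set is $\|x\|_p\le1$. The ranges in the first layer are given by the dual norm, so we may assume $m\ge2$. Set
$$\kappa=\frac{\delta}{32},\quad \gamma=\frac{\kappa\delta}{40},\quad \beta=\frac{\gamma\kappa}{2},\quad \rho=\frac{\kappa^2}{2},\quad D=\Big\lceil\frac{\ln(1/\gamma)}{\rho}\Big\rceil,\quad T=(\beta\kappa)^{-D}.$$
The algorithm processes the layers in order and maintains
$$(I_t^*)^{\delta/2}\subseteq I_t\subseteq(I_t^*)^{\delta}.\tag{1}$$
Fix a target neuron $*$ and assume (1) for the neurons in earlier layers. Number those neurons $1,\dots,N$, layer by layer.

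### A.1 A normal form

Write $I_t=[l,u]$ and $d=u-l$. The *chord* is the segment joining $(l,\sigma(l))$ to $(u,\sigma(u))$. Let $w$ be the largest vertical distance from a point of $\mathcal H(I_t)$ to the chord. It is found by two linear maximizations.

Suppose $w>0$, and let $\Sigma$ be the vertical segment joining a farthest point to the chord. By convexity, $\mathcal H(I_t)$ contains the parallelogram $(1-4\kappa)\cdot\text{chord}+4\kappa\cdot\Sigma$. Over $[l+4\kappa d,\,u-4\kappa d]$, this parallelogram is a strip of height $4\kappa w$ parallel to the chord. Let the affine function $L_t$ be its midline. By (1), $I_t^*$ has length at least $d/2$ and lies at distance at least $\delta d/4=8\kappa d$ from both ends of $I_t$. Hence
$$\operatorname{dist}(y,I_t^*)\le\kappa d,\quad |z-L_t(y)|\le2\kappa w\quad\Longrightarrow\quad (y,z)\in\mathcal H(I_t).\tag{2}$$
Also, $|z-L_t(y)|\le2w$ on all of $\mathcal H(I_t)$.

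If $w=0$, let $L_t$ be an affine function whose graph contains the chord. The constraint of such a neuron reduces to $z_t=L_t(y_t)$, because the earlier constraints already imply $y_t\in I_t^*\subseteq I_t$.

Let $\bar y$ be the pre-activations obtained from $x=0$ and $z_t=L_t(y_t)$ for all $t$. By (2) and induction, this trajectory satisfies all constraints, so $\bar y_t\in I_t^*$. If $w>0$, define
$$\xi_t=\frac{y_t-\bar y_t}{d},\qquad \eta_t=\frac{z_t-L_t(y_t)}{2w},$$
and let $R_t\subseteq[-1,1]^2$ be the image of $\mathcal H(I_t)$ in these coordinates. If $w=0$, put $\xi_t=0$, let $\eta_t$ be a dummy variable with no effect, and put $R_t=[-1,1]^2$.

The deviations $Y^{(k)}=y^{(k)}-\bar y^{(k)}$ satisfy a linear recurrence
$$Y^{(1)}=W^{(1)}x,\qquad Y^{(k+1)}=F_kY^{(k)}+G_k\eta^{(k)},\qquad \xi^{(k)}=E_kY^{(k)}.\tag{3}$$
Here $E_k$ is diagonal, and each of $F_k,G_k$ is $W^{(k+1)}$ times a diagonal matrix. These matrices are fixed once layer $k$ has been processed. Solving (3) gives
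$$\xi=M\eta+Ax,\qquad y_*-\bar y_*=c\cdot\eta+a\cdot x,$$
with $M$ strictly lower triangular. The algorithm never forms $M$. We write $M_t,A_t$ for rows.

For $p=\infty$, we count the input coordinates as neurons of a layer $0$, with $\eta^{(0)}$ equal to the input, $\xi^{(0)}=Y^{(0)}=0$, $G_0=W^{(1)}$ and $R_t=[-1,1]^2$. Then $A=0$, $a=0$, and $x$ can be ignored. In all cases $N\le mn$.

Put $P_t(x,\eta)=((M\eta+Ax)_t,\ \eta_t)$. Call $(x,\eta)$ *feasible* if $\|x\|_p\le1$ and $P_t(x,\eta)\in R_t$ for all $t$. The upper endpoint of the target's relaxed range is $\bar y_*+h$, where
$$h=\max\{c\cdot\eta+a\cdot x:(x,\eta)\text{ feasible}\}.$$
The lower endpoint is handled by negating $(c,a)$. Let $S=\|c\|_1+\|a\|_q$.

**Lemma A.1.** *Let $\|x\|_p\le1$.*

*(i) If $P_s(x,\eta)\in R_s$ for all $s<t$, then $((M\eta+Ax)_t,0)+[-\kappa,\kappa]^2\subseteq R_t$.*

*(ii) If $\|\eta\|_\infty\le\kappa$, then $(x,\eta)$ is feasible.*

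*(iii) We have $\kappa\|M_t\|_1+\|A_t\|_q\le1$ for all $t$, and the target's relaxed range has length $d^*\ge2\kappa S$.*

*Proof.* In (i), the hypothesis gives $y_t\in I_t^*$, so (2) applies when $w>0$. The case $w=0$ and the case of layer $0$ are immediate. Part (ii) follows from (i) by induction on $t$. For (iii), maximize $\xi_t\le1$ and $\pm(c\cdot\eta+a\cdot x)$ over the pairs in (ii). ∎

It suffices to estimate each endpoint within $10\gamma S$, which is at most $\delta d^*/8$. Indeed, let $\hat I$ be the estimated interval and output $\hat I^{3\delta/4}$. Its margin around the relaxed range differs from $3\delta d^*/4$ by at most $(1+3\delta/2)\delta d^*/8\le\delta d^*/4$ at each end. This gives (1).

If $S=0$, the range is $\{\bar y_*\}$. Otherwise we rescale $(c,a)$ so that $1/2\le S\le1$, using an estimate of $S$ from Section A.4. Then $0\le h\le1$, and the goal is to **estimate $h$ within $5\gamma$**.

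### A.2 Repairing violated constraints

Define $Q_{ts}=\kappa M_{ts}$ and $Q_{*s}=c_s$. Every row of $Q$ has $\ell_1$ norm at most $1$. A *path with $i\ge1$ edges* is a sequence $(t_0,\dots,t_i)$ with $t_0\in[N]\cup\{*\}$ and $t_1,\dots,t_i\in[N]$. Its *weight* is $\prod_{j=1}^i|Q_{t_{j-1}t_j}|$.

Let $\pi_t$ be the total weight of the paths from $*$ to $t$ with at most $D$ edges. Define $\pi_t^+$ in the same way with at most $D+1$ edges. Then $\|\pi\|_1\le D$ and $\|\pi^+\|_1\le D+1$. For a set $B$, write $\pi(B)=\sum_{t\in B}\pi_t$.

A *candidate* is a triple $(x,\xi,\eta)$ with $\|x\|_p\le1$ and $(\xi_t,\eta_t)\in R_t$ for all $t$. Its *value* is $c\cdot\eta+a\cdot x\le1$. Its *residual* is $e=M\eta+Ax-\xi$, which satisfies $\|e\|_\infty\le2/\kappa$. Its *violated set* is $\{t:|e_t|>\beta\}$.

**Lemma A.2 (Repair).** *A candidate with violated set $B$ has value at most $h+2\gamma+T\pi(B)$.*

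*Proof.* We keep $x$ fixed and write $P_t(\cdot)$ for the affine map $P_t(x,\cdot)$. Define increasing sets
$$B_0=B,\qquad B_{j+1}=B\cup\Big\{t:\sum_{s\in B_j}|M_{ts}|>\beta\Big\}.$$
Let $\eta^j$ be $(1-\gamma)\eta$ with its coordinates in $B_j$ set to zero, and let
$$\zeta^j=\sum_{i\ge j}\rho(1-\rho)^{i-j}\eta^i,\qquad\text{so that}\qquad \zeta^j=\rho\eta^j+(1-\rho)\zeta^{j+1}.\tag{4}$$

We first show that
$$t\notin B_{j+1}\quad\Longrightarrow\quad P_t(\eta^j)\in R_t.\tag{5}$$
For such $t$ there is a number $g$ with $|g|\le2\beta=\gamma\kappa$ such that
$$P_t(\eta^j)=(1-\gamma)(\xi_t+g,\eta_t)+\gamma P_t(0)=(1-\gamma)(\xi_t,\eta_t)+\gamma\Big[P_t(0)+\Big(\frac{(1-\gamma)g}{\gamma},0\Big)\Big].$$
The pair $(x,0)$ is feasible, so the bracket lies in $R_t$ by Lemma A.1(i). Convexity gives (5).

Next we prove, by induction on $t$, that $P_t(\zeta^j)\in R_t$ for *all* $j\ge0$. Let $j_t$ be the least $j$ with $t\in B_j$. If there is none, put $j_t=\infty$. In that case the claim follows from (4) and (5), since $R_t$ is closed and convex. Otherwise there are three cases.

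- Let $j\ge j_t$. Then $\zeta^j_t=0$, so the induction hypothesis and Lemma A.1(i) give $P_t(\zeta^j)+[-\kappa,\kappa]^2\subseteq R_t$.
- Let $j=j_t-1$. By (4), $\|\zeta^j-\zeta^{j+1}\|_\infty\le2\rho=\kappa^2$. Since $\|M_t\|_1\le1/\kappa$, the point $P_t(\zeta^j)$ lies in the square around $P_t(\zeta^{j+1})$ from the first case.
- Let $j\le j_t-2$. Then $P_t(\eta^j)\in R_t$ by (5), and the claim follows from (4) by downward induction on $j$.

Thus $(x,\zeta^0)$ is feasible, and $c\cdot\zeta^0+a\cdot x\le h$.

It remains to compare $\zeta^0$ with $\eta$. We have $\zeta^0_t=(1-\gamma)\big(1-(1-\rho)^{j_t}\big)\eta_t$. Therefore $|\eta_t-\zeta_t^0|\le1$ always, and $|\eta_t-\zeta_t^0|\le\gamma+(1-\rho)^D\le2\gamma$ when $t\notin B_{D-1}$. Finally, with entrywise absolute values,
$$\mathbf 1_{B_{j+1}}\le\mathbf 1_B+\beta^{-1}|M|\mathbf 1_{B_j}.$$
Iterating this inequality gives
$$\sum_{t\in B_{D-1}}|c_t|\le\sum_{i=0}^{D-1}(\beta\kappa)^{-i}\,|c|^\top|\kappa M|^i\mathbf 1_B\le T\pi(B).$$
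Hence $c\cdot(\eta-\zeta^0)\le2\gamma+T\pi(B)$. ∎

### A.3 An iteration whose length depends only on $\delta$

For $\nu\in\mathbb R^N$, put
$$v_0=a+A^\top\nu,\qquad v_t=\big(-\nu_t,\ c_t+(M^\top\nu)_t\big).$$
Every candidate satisfies
$$\text{value}+\nu\cdot e=v_0\cdot x+\sum_{t=1}^N v_t\cdot(\xi_t,\eta_t).\tag{6}$$
Let $\Phi(\nu)$ be the maximum of (6) over candidates. An optimal feasible pair gives $\Phi(\nu)\ge h$. Since $[-\kappa,\kappa]^2\subseteq R_t$, the candidate $x=0$, $\eta=0$, $\xi=-\kappa\operatorname{sign}\nu$ gives $\Phi(\nu)\ge\kappa\|\nu\|_1$.

Fix weights $\mu\in\mathbb R_{\ge0}^N$ with $\|\mu\|_1\le D$, and let $\lambda=\gamma\kappa^3/(4D)$. Start from $\theta^0=0$. In round $j=0,\dots,J-1$:

1. Set $\nu^j_t=\mu_t\sinh\theta^j_t$.
2. Choose a candidate, with value $V^j$ and residual $e^j$, such that $V^j+\nu^j\cdot e^j\ge\Phi(\nu^j)-2\gamma$.
3. Set $\theta^{j+1}=\theta^j-\lambda e^j$.

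The average of these $J$ candidates is a candidate. Let $V$ be its value and $B$ its violated set.

**Lemma A.3.** *If $\lambda\beta J\ge2$, then*
$$V\ge(1-\gamma)\min_j\Phi(\nu^j)-3\gamma\ge h-4\gamma,\qquad \mu(B)\le8\beta^{-1}\exp(-\lambda\beta J/2).$$

*Proof.* Let $\Psi_j=\sum_t\mu_t(\cosh\theta_t^j-1)$. For $|g|\le1$ we have $\cosh(\theta+g)\le\cosh\theta+g\sinh\theta+g^2\cosh\theta$. Also $\cosh\theta\le1+|\sinh\theta|$. Therefore
$$\Psi_{j+1}-\Psi_j\le-\lambda\,\nu^j\cdot e^j+\frac{4\lambda^2}{\kappa^2}\big(D+\|\nu^j\|_1\big)\le\lambda\big(V^j-(1-\gamma)\Phi(\nu^j)+3\gamma\big),$$
where the second step uses $\kappa\|\nu^j\|_1\le\Phi(\nu^j)$. Sum over $j$. Since $\Psi_0=0\le\Psi_J$, we obtain the first claim, and also $\Psi_J\le2\lambda J$.

The average residual is $-\theta^J/(\lambda J)$. Thus $|\theta_t^J|>X:=\lambda\beta J$ on $B$, and $\mu(B)(\cosh X-1)\le2X/\beta$. For $X\ge2$, we have $\cosh X-1\ge\exp(X)/4$ and $X\le\exp(X/2)$. The second claim follows. ∎

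Now take $\mu=\pi$ and
$$J=\Big\lceil\frac{2}{\lambda\beta}\ln\frac{8T}{\beta\gamma}\Big\rceil=\mathrm{poly}(1/\delta).$$
Then $T\pi(B)\le\gamma$, so Lemmas A.2 and A.3 give
$$|V-h|\le4\gamma.\tag{7}$$

### A.4 Simulating the iteration by sampling

A *box* $X$ is a set of paths specified by a starting point $t_0$, a number of edges $i\le D+1$, and an interval of allowed indices for each of $t_1,\dots,t_i$. Let $\mathrm{wt}(X)$ be its total weight. Given a box, a *path oracle* reports that its weight is zero, or returns one of its paths with probability proportional to weight.

Repeatedly halving the first interval that is not a singleton arranges a box into a binary tree of boxes. The leaves are single paths, and the depth is at most some $H=O(D\Lambda)$.

**Lemma A.4.** *Given a path oracle, an endpoint of the target's relaxed range can be estimated within $10\gamma S$, with failure probability at most $\alpha/(4mn)$. The procedure reads $a$, makes $\Lambda^{\mathrm{poly}(1/\delta)}$ requests for oracle samples, entries of $Q$ and rows of $A$, and performs $n\Lambda^{\mathrm{poly}(1/\delta)}$ other operations.*

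*Proof.* **Two estimators.** Let $\tau<1/2$ be an accuracy and $\exp(-K)$ a failure probability, both chosen below.

First, $\mathrm{wt}(X)$ can be estimated to relative error $\tau$, as in [22]. At a node of the tree, use samples to estimate the two children's shares of its weight to additive error $\tau/(10H)$, and move to the child with the larger estimate. At the leaf, divide its exact weight by the product of the chosen estimates. Each chosen estimate is at least $1/2$, so the relative error is at most $\tau$. Applied to the one-edge paths from $*$, this estimates $\|c\|_1$ and provides the rescaling in Section A.1.

Second, let $g$ be a function on paths with $|g|\le U'$. Multiplying the estimated weight of $X$ by a sample mean estimates $\sum_{P\in X}\mathrm{wt}(P)g(P)$. If each sampled value of $g$ is supplied with error at most $\Delta'$, Hoeffding's inequality for the exact values bounds the total error by
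$$O(\tau U'+\Delta')\,\mathrm{wt}(X).\tag{8}$$

For $p<\infty$, the same bound holds for $g$ with values in $\ell_q^n$. Indeed, consider the mean of $N_0$ independent copies of a random vector of $\ell_q$ norm at most $1$. Symmetrization and Khintchine's inequality bound its expected error by $2N_0^{-1/p}$ for $q\le2$, and by $O(\sqrt{\ln(2n)/N_0})$ for $q\ge2$. McDiarmid's inequality gives the tail bound.

Each estimate therefore uses $N_0=\mathrm{poly}(H,1/\tau,K)$ samples, where the polynomial depends only on $p$.

**The candidates.** In round $j$, let $v_0,v_t$ be the coefficients of (6) for $\nu=\nu^j$. Define
$$(\xi_t^j,\eta_t^j)=\operatorname{Proj}_{R_t}\Big(\frac{D+1}{\gamma}\cdot\frac{v_t}{\pi_t^+}\Big),\tag{9}$$
using Euclidean projection. If $\pi_t^+=0$, then $v_t=0$ and we take $(0,0)$. The point (9) maximizes $v_t\cdot z-\frac{\gamma\pi_t^+}{2(D+1)}\|z\|_2^2$ over $R_t$. Since $\|z\|_2^2\le2$ there, it loses at most $\gamma\pi_t^+/(D+1)$ against the maximum of $v_t\cdot z$. These losses sum to at most $\gamma$.

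For $p<\infty$, let $x^j$ maximize $\tilde v_0\cdot x$ on the unit ball, where $\tilde v_0$ is an estimate with $\|\tilde v_0-v_0\|_q\le\gamma/2$. This loses at most $\gamma$. Step 2 of the iteration is therefore satisfied.

Only the vectors $x^0,x^1,\dots$ are computed in full, in that order, and stored. Once they are fixed, (9) and Step 3 define all other quantities exactly. We estimate individual coordinates on demand, with fresh samples for each request.

**One round.** We have $|\theta_t^j|\le2\lambda J/\kappa$. Hence $U=\cosh(1+2\lambda J/\kappa)=2^{\mathrm{poly}(1/\delta)}$ bounds $|\sinh|$ and its derivative within distance $1$ of every $\theta_t^j$. Suppose that any requested coordinate of $\theta^j$ can be obtained with error at most $\Delta_j\le1$. We use
$$v_t=\Big(-\pi_t\sinh\theta_t^j,\ \ c_t+\kappa^{-1}\sum_s\pi_sQ_{st}\sinh\theta_s^j\Big),\qquad v_0=a+\sum_t\pi_t\sinh(\theta_t^j)A_t,$$
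$$e_t^j=\kappa^{-1}\sum_sQ_{ts}\eta_s^j+A_t\cdot x^j-\xi_t^j,\qquad V^j=\sum_sQ_{*s}\eta_s^j+a\cdot x^j.$$

Each coordinate of $v_t$ is a weighted sum over the paths from $*$ to $t$ with at most $D+1$ edges. These paths form $D+1$ boxes of total weight $\pi_t^+$. The function being summed takes the values $0$, $\pm1$, $-\sinh\theta_t^j$ or $\pm\kappa^{-1}\sinh\theta_s^j$, where $s$ is the predecessor of $t$ on the path. By (8), we can estimate $v_t/\pi_t^+$ with error $O(U(\Delta_j+\tau)/\kappa)$, however small $\pi_t^+>0$ is.

Projection is nonexpansive, and it can be computed to distance $\tau$ with $O(\tau^{-2})$ linear maximizations over $R_t$. To see the latter, apply the Frank–Wolfe method to $\frac12\|z-z_0\|_2^2$. After $i\ge1$ steps its objective error is at most $2\operatorname{diam}(R_t)^2/(i+2)$ [25], and strong convexity converts this to a distance bound. We thus obtain (9) with error $O(UD(\Delta_j+\tau)/(\gamma\kappa))$.

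The sums in $e_t^j$ and $V^j$ are each over one box of weight at most $1$. The sum in $v_0$ is over $D$ boxes of weight at most $1$ each, and $\|A_t\|_q\le1$. Applying (8) again, we obtain $v_0$, $V^j$ and any coordinate of $\theta^{j+1}$ with error at most
$$\Delta_{j+1}=C(\Delta_j+\tau),\qquad 2\le C=O\big(UD/(\gamma\kappa^2)\big).$$

**All rounds.** Since $\Delta_0=0$, we have $\Delta_j\le(2C)^j\tau$. Choose $\tau=\frac\gamma2(2C)^{-J}=2^{-\mathrm{poly}(1/\delta)}$. All the errors $\Delta_j$ are then at most $\gamma/2$. So each $x^j$ has the required accuracy, and we estimate $V$ within $\gamma$. By (7), this estimates $h$ within $5\gamma$.

A request in one round makes $(DN_0)^{O(1)}$ requests to the preceding round. The total number of estimates and samples is therefore $(DN_0)^{O(J)}$. Its logarithm is $\mathrm{poly}(1/\delta)\ln(K\Lambda)$. Taking $K=\Lambda\,\mathrm{poly}(1/\delta)$ large enough makes the union bound at most $\alpha/(4mn)$, and makes the total count $\Lambda^{\mathrm{poly}(1/\delta)}$. ∎

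### A.5 Implementing the path oracle

**Rough estimates of box weights.** Draw independent standard Cauchy variables $g_{j,t}$ for $j\le D+1$ and all neurons $t$. For a box $X$ with $i$ edges, put
$$Z(X)=\sum_{(t_0,\dots,t_i)\in X}\ \prod_{j=1}^iQ_{t_{j-1}t_j}\,g_{j,t_j}.$$
This is a tensor Cauchy sketch of the kind used in [21].

**Lemma A.5.** *There is $r=\Lambda^{\mathrm{poly}(1/\delta)}$ such that, for every fixed $Q$ and $X$, with probability at least $9/10$,*
$$\mathrm{wt}(X)/r\le|Z(X)|\le r\,\mathrm{wt}(X).$$

*Proof.* The case $\mathrm{wt}(X)=0$ is trivial. Otherwise, $Z(X)$ is obtained from a tensor of entrywise $\ell_1$ norm $\mathrm{wt}(X)$ by contracting its $i$ modes with independent Cauchy vectors. Condition on the earlier contractions. By $1$-stability, the next one multiplies the $\ell_1$ norm by $\sum_k w_k|C_k|$. Here $(w_k)$ is a probability vector with at most $(mn)^D$ entries, and the $C_k$ are standard Cauchy variables, possibly dependent.

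Let $\phi=1/(30(D+1))$. If the multiplier is below $\phi/3$, then the indices with $|C_k|<2\phi/3$ have mass more than $1/2$. Their expected mass is at most $\phi/2$, so this has probability at most $\phi$.

For the upper bound, let $b=(mn)^D/\phi$. Since $\Pr(|C_k|>y)\le1/y$, all $|C_k|$ are at most $b$ except with probability $\phi$, and $\mathbb E\min(|C_k|,b)\le1+\ln b$. By Markov's inequality, the multiplier is at most $(1+\ln b)/\phi$ except with probability $2\phi$.

A union bound over the contractions proves the lemma with $r=O(D^2\Lambda)^{D+1}$. ∎

Let $\widehat{\mathrm{wt}}(X)$ be the median of $|Z(X)|$ over $O(D\Lambda)$ independent copies. For a single path, use its exact weight instead. There are $(mn)^{O(D)}$ boxes over all targets. So, for any fixed matrices, with probability at least $1-\alpha/4$ all these estimates are within a factor $r$. We then call the sketch *good*.

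**Evaluating the sketch.** Let $\Gamma_j$ be diagonal, with entry $g_{j,t}$ if $t$ lies in the $j$th interval of $X$ and $0$ otherwise. Then
$$Z(X)=Q_{t_0,:}\,\Gamma_1(\kappa M)\Gamma_2\cdots(\kappa M)\Gamma_i\mathbf 1.$$
This product is computed by $i$ coupled copies of (3), all starting from zero:
$$Y_i^{(k+1)}=F_kY_i^{(k)}+G_k\Gamma_i^{(k)}\mathbf 1,\qquad Y_j^{(k+1)}=F_kY_j^{(k)}+\kappa G_k\Gamma_j^{(k)}E_kY_{j+1}^{(k)}\quad(j<i).\tag{10}$$
Here $\Gamma_j^{(k)}$ is the block belonging to layer $k$. The number $Z(X)$ is a known multiple of coordinate $t_0$ of $Y_1$, taken in the layer of $t_0$. After we append a constant coordinate, one layer of (10) is a linear map in dimension $O(Dn)$.

At most $2i$ layers contain an endpoint of an interval of $X$. On each stretch between those layers, each $\Gamma_j^{(k)}$ is either zero throughout or the full Cauchy diagonal throughout. For every sketch copy, every $i\le D+1$ and each of these $2^i$ patterns, store the product of the layer maps over every dyadic range of layers. A product is formed from its two halves as soon as its last layer has been processed. There are $O(m)$ dyadic ranges, so the total cost over the whole run is $mn^3\Lambda^{\mathrm{poly}(1/\delta)}$.

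To evaluate $Z(X)$, apply $O(D\log m)$ stored products to a vector, and apply (10) directly in the exceptional layers. Thus $\widehat{\mathrm{wt}}(X)$ costs $n^2\Lambda^{\mathrm{poly}(1/\delta)}$ operations. Storing the dyadic products of the $F_k$ likewise gives any entry of $Q$, any row of $A$, or the vector $a$, in $O(n^2\log m)$ operations.

**From rough weights to accurate samples.** The next lemma is the tree walk of Sinclair and Jerrum [23], applied to boxes.

**Lemma A.6.** *If the sketch is good, a call to the path oracle can be simulated within total variation distance $\alpha'$ using $\mathrm{poly}(r,H,\ln(1/\alpha'))$ evaluations of $\widehat{\mathrm{wt}}$.*

*Proof.* A good sketch detects zero weight exactly. Assume that $X$ has positive weight and is not a single path. Delete the nodes of weight zero from its tree. Give the edge from a node $X'$ to its parent the weight $\widehat{\mathrm{wt}}(X')$. Consider the lazy random walk that, when it moves, chooses an incident edge with probability proportional to its weight.

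The stationary probability of a set is proportional to its volume, the sum of its weighted degrees. The total volume is at most $2rH\,\mathrm{wt}(X)$. The root has volume at least $\mathrm{wt}(X)/r$. Each leaf has volume exactly equal to its weight. So the root has stationary probability at least $1/(2r^2H)$, the leaves together have at least $1/(2rH)$, and the stationary distribution conditioned on the leaves is the desired one.

The subtree of a non-root node $X'$ has volume at most $2rH\,\mathrm{wt}(X')\le2r^2H\,\widehat{\mathrm{wt}}(X')$. A set that avoids the root is covered by the subtrees of those of its nodes whose parents lie outside it. Its volume is therefore at most $2r^2H$ times the weight of its boundary. One side of every cut avoids the root, so the lazy walk has conductance at least $1/(4r^2H)$.

We use the standard conductance bound [23]: a lazy reversible chain with conductance $\phi$, started at a state of stationary probability $p_0$, is within total variation distance $p_0^{-1/2}(1-\phi^2/2)^i$ of stationarity after $i$ steps. Run $O(rH\ln(2/\alpha'))$ independent walks from the root, each of length $\mathrm{poly}(r,H,\ln(1/\alpha'))$, and return the first endpoint that is a leaf. ∎

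**Reusing the sketch.** Later matrices depend on earlier random intervals, so we must justify using one sketch for the whole network. Consider an ideal run with an exact path oracle. By Lemma A.4 and a union bound over at most $2mn$ endpoints, it maintains (1) with probability at least $1-\alpha/2$.

The ideal run never reads the Cauchy variables, so its matrices are independent of them. The sketch is therefore good for all these matrices with probability at least $1-\alpha/4$. The actual run uses the sketch only inside the simulated oracle. While the two runs agree and the sketch is good for the current matrices, Lemma A.6 lets us couple their next oracle answers except with probability $\alpha'$. Choose $\alpha'$ to be $\alpha/4$ divided by the bound $mn\Lambda^{\mathrm{poly}(1/\delta)}$ on the number of calls. The two runs then agree with probability at least $1-\alpha/2$.

Hence the actual run satisfies (1) with probability at least $1-\alpha$. We stop it if it exceeds its operation budget or reaches an undefined step.

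### A.6 The affine bounds and the total cost

Assume (1), and let the target be output $j$. Compute $(c,a)$ by one backward pass through (3). If $S=0$, the output is constant. Otherwise divide $(c,a)$ by its original norm $S$.

Run the iteration of Section A.3 with explicit vectors, exact maximizers in Step 2, and $\mu_t=1/N$. By Lemma A.3, after $O((\lambda\beta)^{-1}\ln(N/\beta))$ rounds we have $\mu(B)<1/N$, so $B$ is empty. Lemma A.2 gives $V\le h+2\gamma$. By Lemma A.3 again, the best iterate $\nu$ satisfies
$$\Phi(\nu)\le\frac{h+5\gamma}{1-\gamma}\le h+7\gamma.$$
With the corresponding coefficients $v_0,v_t$, define
$$f_j^U(x)=\bar y_*+S\Big(v_0\cdot x+\sum_{t}\max_{z\in R_t}v_t\cdot z\Big).$$
For $p=\infty$, leave the terms of layer $0$ as the linear functions $v_t\cdot(0,x_t)$ of the input instead of maximizing them.

The true trajectory of the network at $x$ is a candidate with zero residual. Hence (6) gives $f_j(x)\le f_j^U(x)$. The maximum of $f_j^U$ on the ball is at most $\bar y_*+S\Phi(\nu)$. This exceeds the upper end of the relaxed range by at most $7\gamma S\le\delta\kappa S\le\delta d^*/2$. By (1), $f_j^U\le u_j$ on the ball. Negating the output gives $f_j^L$.

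By (3), a product with $M$, $A$ or either transpose costs $O(mn^2)$. All affine bounds together therefore cost $mn^3\Lambda\,\mathrm{poly}(1/\delta)$. The stored products cost $mn^3\Lambda^{\mathrm{poly}(1/\delta)}$, and each of the at most $2mn$ endpoint estimates costs $n^2\Lambda^{\mathrm{poly}(1/\delta)}$. This proves Theorem 3.2. ∎

**Fast matrix multiplication.** Fix $\delta$. The stored products and the batched affine bounds cost $\tilde O(mn^\omega)$. Each endpoint estimate consists of $\tilde O(1)$ products of a stored matrix, or its transpose, with a vector, and $\tilde O(n)$ other operations.

Run the at most $2n$ estimates of a layer in lockstep, and group the vectors by matrix. At most $g=\tilde O(\min(m,n))$ matrices occur in one step. A matrix that receives $k\le2n$ vectors costs $O(n^2k^{\omega-2})$, using square blocks of order $k$. By concavity, the step costs $O(n^\omega g^{3-\omega})$. Summing over the layers gives the bound stated in Section 3.1.

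## Appendix B. Proof of Corollary 3.3

Let $(I_t')$ be the intervals of the padded method, and suppose that $I_s\subseteq I_s'$ in all layers before that of $t$. Then $\mathcal H(I_s)\subseteq\mathcal H(I_s')$. The input balls are also nested, so the relaxed ranges satisfy $I_t^*\subseteq I_t'^*$. Padding preserves inclusion, and therefore
$$I_t\subseteq(I_t^*)^\delta\subseteq(I_t'^*)^\delta\subseteq I_t'.$$
Induction on the layers completes the proof. ∎

## Appendix C. Proof of Theorem 3.4

The notation in this appendix is independent of Appendix A. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be vectors in $\{0,1\}^d$. Put $g_j=\mathbf 1-b_j$ and $K=4d$.

**The network.** Start from $\rho_0=x\in[0,1]$, $s_0=0\in\mathbb R^d$ and $o_0=0$. For $1\le i,j\le r$, define
$$\rho_j=\mathrm{ReLU}(K\rho_{j-1}-K+1),\qquad s_j=s_{j-1}+(\rho_{j-1}-\rho_j)g_j,$$
$$o_i=o_{i-1}+\mathrm{ReLU}\big(a_i\cdot s_r-\|a_i\|_1+\tfrac12\big),\qquad f(x)=o_r.$$
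Layer $j$ has pre-activations $(s_{j-1},\ \rho_{j-1},\ K\rho_{j-1}-K+1)$. Layer $r+i$ has pre-activations $(s_r,\ o_{i-1},\ a_i\cdot s_r-\|a_i\|_1+\frac12)$. Since $0\le\rho_j\le\rho_{j-1}\le1$, all carried quantities are nonnegative and pass through ReLU unchanged. The network has $m=2r+1$ layers and width $n=d+2$. It can be written down in time $O(rd^2)$.

**If there is an orthogonal pair.** Suppose $a_i\cdot b_j=0$, and take $x=1-K^{-j}$. Then $\rho_k=1-K^{k-j}$ for $k\le j$, so $\rho_{j-1}-\rho_j=1-1/K$. Hence
$$a_i\cdot s_r\ge(1-1/K)\,a_i\cdot g_j=(1-1/K)\|a_i\|_1\ge\|a_i\|_1-\tfrac14,$$
and $f(x)\ge1/4$.

**If there is no orthogonal pair.** We claim that, for all $\lambda\in\mathbb R^d$ and $\mu\in\mathbb R$, CROWN's upper bound on $\lambda\cdot s_j+\mu\rho_j$ is
$$\max\{0,\ \mu,\ \lambda\cdot g_1,\dots,\lambda\cdot g_j\}.\tag{11}$$
This is clear for $j=0$. Assume it for $j-1$.

The carried neurons of layer $j$ then have lower bound $0$, so CROWN treats them as identities. A coordinate with interval $[0,0]$ may instead be treated as zero. This makes no difference to (11), since that coordinate vanishes in $g_1,\dots,g_{j-1}$.

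The remaining neuron has interval $[1-K,1]$. Since $1<K-1$, the adaptive rule of [1] chooses the lower line $0$ and the upper chord. These lines say exactly that $0\le\rho_j\le\rho_{j-1}$. Back-substitution therefore replaces
$$\lambda\cdot s_j+\mu\rho_j=\lambda\cdot s_{j-1}+(\lambda\cdot g_j)\rho_{j-1}+(\mu-\lambda\cdot g_j)\rho_j$$
by $\lambda\cdot s_{j-1}+\max\{\mu,\lambda\cdot g_j\}\rho_{j-1}$. This proves (11).

With no orthogonal pair, $\|a_i\|_1\ge1$ and $a_i\cdot g_j\le\|a_i\|_1-1$ for all $i,j$. By (11), the last neuron of each layer $r+i$ has upper bound at most $-1/2$. CROWN replaces all these neurons by zero and proves $f\le0$.

The verifier thus accepts when there is no orthogonal pair and rejects when there is one, each with probability at least $2/3$. A running time of $O(m^{2-c}\,\mathrm{poly}(n))$, where we may assume $c\le1$, would solve Orthogonal Vectors in time $O(r^{2-c}\,\mathrm{poly}(d))$, contrary to the hypothesis. ∎
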